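# The Minimum Final Time of Chance-Constrained Covariance Steering to First Order in the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long it takes to steer a nonlinear control-affine diffusion, with state- and control-dependent noise of size $\varepsilon$, to a target distribution of width $\varepsilon$ under a continuous-time joint chance constraint. We assume that the noise-free minimum-time problem has a unique, normal and nonsingular solution with a unique costate and inactive state constraints. If its duration is $T_0$, we prove that no causal policy meets a deadline earlier than $T_0+\varepsilon c+o(\varepsilon)$. The constant $c$ is an explicit function of the risk, the projection of the target on the costate, and a single variance. The bound is attained when the costate remains unique on every terminal subinterval, as it does for analytic systems with a norm-bounded input and a nonvanishing primer vector. We also obtain closed forms when only the terminal mean and covariance are prescribed, and when the feedback is affine with bounded gains. These two constants remain sharp for bang-bang problems under an explicit matrix inequality. When the costate is unique on every terminal subinterval, bounded-gain affine feedback is strictly suboptimal at order $\varepsilon$, and a state-dependent final time removes the order-$\varepsilon$ term from the mean final time.

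## I. INTRODUCTION

Covariance steering designs feedback that carries a state distribution to prescribed terminal moments [2]. Chance constraints were added in [3], and iterative linearization extended the method to nonlinear dynamics [4]. Pilipovsky [1] recently posed the free-final-time problem for nonlinear stochastic differential equations with multiplicative noise. That work gives a sequential convex method that searches for a local solution among affine policies, using a deterministic time dilation and a conservative surrogate for the chance constraints.

Such a method does not reveal how small the final time can be. It also leaves open how much is lost by using affine feedback, or by choosing the final time in advance. Selim et al. [5] analyze a free final time for linear systems with quadratic cost and no chance constraints. Kumagai and Oguri [6] compare memoryless and history-dependent affine policies. The lack of optimality results for feedback laws under chance constraints is noted in [7].

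We address these questions for small noise, the regime in which linearized covariance propagation is accurate. For smooth expected-cost problems, noise of size $\varepsilon$ changes the optimal value by $O(\varepsilon^2)$, and linear feedback about the nominal is accurate to higher order [8], [9]. The present problem behaves differently. A time-optimal control is saturated, so it can give up progress but cannot regain it. This produces a correction of order $\varepsilon$, and the class of policies already matters at that order.

Two ingredients of our analysis are classical. One is the interpretation of the costate as a sensitivity of the minimum time [10]. The other is the extremal coupling of two scalar laws [11]–[13]. Related quantile formulas appear in central-limit asymptotics for Strassen's transport problem [14] and in minimum-time control of a noise-free continuity equation [15]. Our contribution is to prove that the causal, nonlinear steering problem reduces to such a scalar coupling.

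### Contributions

Under Assumptions 1 and 2 below, we prove the following.

1. A pathwise lower bound on the final time holds for all causal policies and all stopping times (Theorem 1).
2. This yields explicit first-order lower bounds for any target law, for prescribed moments, and for bounded-gain affine feedback. All three are attained for nondegenerate targets with finite second moments if the costate is unique on every terminal subinterval. Otherwise the last two are attained under a matrix inequality (Theorems 2–4).
3. When the costate is unique on every terminal subinterval, we determine the first-order cost of affine feedback and of a deterministic deadline (Corollary 1, Theorem 5).

## II. NOTATION

We write $\Psi$ for the standard normal distribution function and set $\mathcal Q(\Delta)=\Psi^{-1}(1-\Delta)$. For a distribution function $F$, let $F^{-1}(\alpha)=\inf\{y:F(y)\ge\alpha\}$. Convergence in law is denoted by $\Rightarrow$, and $[y]_+=\max(y,0)$. The letter $C$ denotes constants independent of $\varepsilon$.

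## III. PROBLEM STATEMENT

Consider the system
$$
dx_t=f(x_t,u_t)\,dt+\varepsilon g(x_t,u_t)\,dw_t,\qquad x_0=\mu_i+\varepsilon\xi_0, \tag{1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $f(x,u)=f_0(x)+f_1(x)u$, and $\xi_0\sim\mathcal N(0,\Sigma_i)$, $\Sigma_i\succ0$. The process $w$ is a Brownian motion for a filtration that satisfies the usual conditions and for which $\xi_0$ is measurable at time zero.

**Assumption 1.** The maps $f_0,f_1$ have bounded, Lipschitz first derivatives, $f_1$ is bounded, and $g$ is Lipschitz. The input set $\mathcal U$ is compact and convex, and the state set $\mathcal X$ is closed.

A *policy* consists of a progressively measurable control $u$ and a finite stopping time $t_f$ such that (1) has a solution on $[0,t_f]$. It may be nonlinear, history dependent and randomized. Its *risk* is $1-\mathbb P(S)$, where
$$
S=\{x_t\in\mathcal X\ \text{for all }t\le t_f,\quad u_t\in\mathcal U\ \text{for a.e. }t\le t_f\}.
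$$
A *family* contains one policy for each small $\varepsilon$. Fix a target $\mu_f\ne\mu_i$, a matrix $\Sigma_f\succ0$ and a tolerance $\Delta\in(0,1/2)$. Let $T_0$ be the noise-free minimum time from $\mu_i$ to $\mu_f$. The scaled terminal error and the *time margin* are
$$
\xi_\varepsilon=\frac{x_{t_f}-\mu_f}{\varepsilon},\qquad \theta_\varepsilon=\frac{t_f-T_0}{\varepsilon}.
$$

**Problem 1 (terminal law).** Given a law $\nu$ on $\mathbb R^n$, minimize the limiting margin over families with deterministic $t_f$, risk at most $\Delta$, and $\xi_\varepsilon\Rightarrow\nu$.

**Problem 2 (terminal moments).** Find the infimum $T_\varepsilon$ of the deterministic times $t_f$ for which some policy has risk at most $\Delta$ and satisfies
$$
\mathbb E\,\xi_\varepsilon=0,\qquad \operatorname{Cov}\xi_\varepsilon=\Sigma_f. \tag{2}
$$

Problem 1 with $\nu=\mathcal N(0,\Sigma_f)$ is the small-noise form of the problem posed in [1], without the regularizer or the restriction to affine policies. Condition (2) is the terminal requirement that the algorithm of [1] imposes on its local model.

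## IV. PROBLEM REFORMULATION

### A. Linearization

Let $(x^\star,u^\star)$ be time-optimal for $\varepsilon=0$, subject to $x\in\mathcal X$ and $u\in\mathcal U$. Put
$$
A_t=\partial_xf(x^\star_t,u^\star_t),\quad B_t=f_1(x^\star_t),\quad G_t=g(x^\star_t,u^\star_t),\quad f^\star_t=f(x^\star_t,u^\star_t),
$$
and let $\Phi$ be the transition matrix of $A_t$. A control variation $h$ moves the end point, to first order, by $Lh=\int_0^{T_0}\Phi(T_0,r)B_rh_r\,dr$. The displacements still available at time $t<T_0$ form the convex cone
$$
\mathcal K_t=\{\gamma L(u-u^\star):\ \gamma\ge0,\ u\text{ is }\mathcal U\text{-valued},\ u=u^\star\text{ on }[0,t)\}.
$$
Its polar cone consists of the terminal costates that satisfy the maximum condition after time $t$:
$$
\mathcal P_t=\{q:\ q^\top\Phi(T_0,r)B_r(u-u^\star_r)\le0\ \text{ for all }u\in\mathcal U\text{ and a.e. }r\in[t,T_0]\}.
$$

**Assumption 2.**

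1. The time-optimal control $u^\star$ exists and is unique, and $x^\star$ lies in the interior of $\mathcal X$.
2. There is $p\in\mathbb R^n$ with the following property. For $p_t=\Phi(T_0,t)^\top p$ and a.e. $t$, the point $u^\star_t$ is the unique maximizer of $p_t^\top f(x^\star_t,\cdot)$ over $\mathcal U$, and the maximum equals $1$.
3. The costate is unique: $\mathcal P_0=\mathbb R_+p$.

No second-order optimality condition is needed. Both assumptions are in force from now on.

The terminal effect of the uncertainty accumulated up to time $t$ is the Gaussian martingale
$$
Y_t=\Phi(T_0,0)\xi_0+\int_0^t\Phi(T_0,r)G_r\,dw_r .
$$
Write $Y=Y_{T_0}$ and $M=p^\top Y$. The scalar $\varepsilon M$ is the progress supplied by the noise, measured in units of time. We set
$$
s^2=\operatorname{Var}M=p_0^\top\Sigma_ip_0+\int_0^{T_0}|G_t^\top p_t|^2dt,\qquad s_f^2=p^\top\Sigma_fp. \tag{3}
$$

### B. Late noise

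The cones $\mathcal P_t$ increase with $t$. Define
$$
t_\ell=\sup\{t<T_0:\mathcal P_t=\mathbb R_+p\},\qquad Y_\ell=Y_{t_\ell},\qquad W=\operatorname{Cov}(Y-Y_\ell).
$$
Before $t_\ell$, every displacement $z$ with $p^\top z<0$ is available. The matrix $W$ measures the noise that arrives later. If the costate is unique on every terminal subinterval, then $t_\ell=T_0$ and $W=0$.

**Proposition 1.** *Suppose that $\mathcal U$ is a Euclidean ball, $f_0$ and $f_1$ are real analytic near $x^\star$, and the primer vector $B_t^\top p_t$ does not vanish on $[0,T_0]$. Then $t_\ell=T_0$.*

*Proof.* See Appendix A.

For a bang-bang control, $t_\ell$ is typically a switching time. Call $b$ a *terminal direction* if $p^\top b=-1$ and $b\in\operatorname{cl}\mathcal K_t$ for all $t<T_0$. For example, if $u^\star$ is continuous at $T_0$, any vector $B_{T_0}(u-u^\star_{T_0})$ with $u\in\mathcal U$ and negative $p$-component can be scaled to a terminal direction.

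A square-integrable variable $V=\varphi(M)$ is *compatible* if either $W=0$ or some terminal direction $b$ satisfies
$$
\Sigma_f\succ W_V:=\operatorname{Cov}\big(Y-Y_\ell+b\,(a-\mathbb E[a\mid Y_\ell])\big),\qquad a=M-V. \tag{4}
$$
This says that the late noise, after a final correction along $b$, fits inside the target covariance.

### C. Time scaling

As in [1], a dilation $\sigma_\tau=dt/d\tau$ turns (1) into
$$
dx_\tau=\sigma_\tau f(x_\tau,u_\tau)\,d\tau+\varepsilon\sqrt{\sigma_\tau}\,g(x_\tau,u_\tau)\,dw_\tau,\qquad\tau\in[0,T_0], \tag{5}
$$
for a time-changed Brownian motion. Stretching $[t,T_0]$ uniformly by a total amount $\varepsilon\theta$ moves the end point, to first order, by $\varepsilon\theta v_t$. Here
$$
v_t=\frac1{T_0-t}\int_t^{T_0}\Phi(T_0,r)f^\star_r\,dr,
$$
and $p^\top v_t=1$ by Assumption 2.

## V. THE MINIMUM FINAL TIME

### A. A bound for all policies

**Theorem 1 (Pathwise bound).** *For every family of policies and all $R,\kappa>0$,*
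$$
\mathbb P\big(S,\ |\xi_\varepsilon|\le R,\ \theta_\varepsilon<p^\top\xi_\varepsilon-M-\kappa\big)\to0\qquad(\varepsilon\to0).
$$

*Proof.* See Appendix C.

We use the theorem in the following form. Suppose that, along a sequence, $\theta_\varepsilon\le c$, the variables $\xi_\varepsilon$ are tight, and the risk is at most $\Delta+o(1)$. Then $\mathbb P(p^\top\xi_\varepsilon>M+c+\kappa)\le\Delta+o(1)$ for each $\kappa>0$. By the portmanteau theorem, every limit in law $(M,V)$ of $(M,p^\top\xi_\varepsilon)$ satisfies
$$
\mathbb P(V\le M+c)\ge1-\Delta. \tag{6}
$$

### B. Prescribed terminal law

Let $F_\nu(y)=\nu\{z:p^\top z\le y\}$, and define
$$
c(\nu,s)=\sup_{0<\alpha<1-\Delta}\big[F_\nu^{-1}(\alpha)-s\,\Psi^{-1}(\alpha+\Delta)\big]. \tag{7}
$$

**Theorem 2 (Terminal law).**

*(a) Every family that is feasible for Problem 1 has $\liminf\theta_\varepsilon\ge c(\nu,s)$.*

*(b) Suppose $W=0$, and let $\nu$ have finite second moments and a nonsingular covariance. Then some feasible family has*
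$$
t_f=T_0+\varepsilon\,c(\nu,s)+o(\varepsilon).
$$
*For this family, $\xi_\varepsilon$ has exactly the mean and covariance of $\nu$.*

*(c) For general $W$, suppose $\nu=\nu'*\mathcal N(0,W)$, where $\nu'$ has finite second moments and a nonsingular covariance. Then the conclusion of (b) holds with $c(\nu',s_\ell)$ in place of $c(\nu,s)$, where $s_\ell^2=s^2-p^\top Wp$.*

*Proof.* See Appendix E.

For $\nu=\mathcal N(0,\Sigma_f)$, formula (7) becomes
$$
c_{\rm G}(s,s_f)=\max_{\substack{\alpha,\alpha'>0\\ \alpha+\alpha'=1-\Delta}}\big[s_f\Psi^{-1}(\alpha)+s\,\Psi^{-1}(\alpha')\big]. \tag{8}
$$
The dimension, the nonlinearity and the multiplicative structure of the noise enter only through the two numbers in (3).

The policy in (b) measures the state once, shortly before the end, and ranks the realization by its progress $M$. The slowest fraction, of probability close to $\Delta$, is sent to the leading quantiles of the target and may violate the input bound. The remaining realizations are held back to fill the other quantiles in order.

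### C. Prescribed terminal moments

For $k\in\mathbb R$, let
$$
H_k=[k-M]_+\,\mathbf 1\{M>-s\mathcal Q(\Delta)\}.
$$
There is a unique $k$ with $\operatorname{Var}H_k=s_f^2$ (Appendix F). With this $k$, set
$$
c_{\rm cov}=\mathbb EH_k-k. \tag{9}
$$

**Theorem 3 (Terminal moments).** *We have $\liminf(T_\varepsilon-T_0)/\varepsilon\ge c_{\rm cov}$, even if (2) is relaxed to $\mathbb E\xi_\varepsilon=0$, $\operatorname{Cov}\xi_\varepsilon\preceq\Sigma_f$. If $V=\mathbb EH_k-H_k$ is compatible, and in particular if $W=0$, then*
$$
T_\varepsilon=T_0+\varepsilon\,c_{\rm cov}+o(\varepsilon).
$$

*Proof.* See Appendix F.

### D. Affine feedback

A family is *affine with bounded gains* if $t_f$ is deterministic and
$$
u_t=\bar u_t+\int_{[0,t]}K_t(dr)\,(x_r-\bar x_r).
$$
Here $\bar u$ is deterministic, $\bar x$ is its noise-free trajectory from $\mu_i$, and $K_t$ is a deterministic matrix-valued measure. These may depend on $\varepsilon$, but $|\bar u_t|$ and the total variation of $K_t$ must be bounded uniformly in $(t,\varepsilon)$. The class includes memoryless, sampled and history feedback. Define
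$$
c_{\rm aff}=|s-s_f|\,\mathcal Q(\Delta). \tag{10}
$$

**Theorem 4 (Affine feedback).**

*(a) Every affine family with bounded gains that satisfies (2) with risk at most $\Delta$ has $\liminf\theta_\varepsilon\ge c_{\rm aff}$.*

*(b) Suppose that $W=0$, or that some terminal direction $b$ satisfies*
$$
\Sigma_f\succ\Gamma W\Gamma^\top,\qquad\Gamma=I+(1-s_f/s)\,bp^\top. \tag{11}
$$
*Then for every $c>c_{\rm aff}$ there is such a family with $t_f=T_0+\varepsilon c$ and $\xi_\varepsilon\Rightarrow\mathcal N(0,\Sigma_f)$.*

**Corollary 1.** *The constants satisfy*
$$
0<c_{\rm aff}-c_{\rm G}\le\max(s,s_f)\,\big[\mathcal Q(\Delta)-\mathcal Q(2\Delta)\big].
$$

*Proof of Theorem 4 and Corollary 1.* See Appendix G.

Thus, when $W=0$, nonlinear feedback beats bounded-gain affine feedback at order $\varepsilon$, even with the same terminal moments and the same limiting Gaussian law. The gap in the coefficient tends to zero as $\Delta\to0$.

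### E. Feedback on the final time

If $s\ne s_f$, Corollary 1 shows that the margin of a deterministic deadline diverges as $\Delta\to0$. The time dilation in [1] receives no feedback. Allowing such feedback removes this cost.

**Theorem 5 (Stopping times).** *Suppose $W=0$. There is a family with risk tending to zero that satisfies (2), $\xi_\varepsilon\Rightarrow\mathcal N(0,\Sigma_f)$, and*
$$
\mathbb E\,t_f=T_0+o(\varepsilon),\qquad(\operatorname{Var}t_f)^{1/2}=\varepsilon|s-s_f|+o(\varepsilon).
$$
*Conversely, for any $W$, consider a family with vanishing risk, $\xi_\varepsilon\Rightarrow\mathcal N(0,\Sigma_f)$, and $\theta_\varepsilon$ bounded in $L^2$. Then $\liminf\mathbb E\theta_\varepsilon\ge0$. If $\mathbb E\theta_\varepsilon\to0$, then $\liminf\operatorname{Var}\theta_\varepsilon\ge(s-s_f)^2$.*

*Proof.* See Appendix H.

**Remark 1.** The formulation in [1] has separate state and input tolerances $\Delta_x,\Delta_u$. Our lower bounds then apply with $\Delta=\Delta_x+\Delta_u$, and our constructions apply with $\Delta=\Delta_u$. If Assumption 2 also holds with $\mathcal X=\mathbb R^n$, both apply with $\Delta=\Delta_u$.

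## VI. NUMERICAL EXAMPLES

The numbers below are evaluations of the formulas, not simulation results.

### A. Norm-bounded thrust

Consider a planar double integrator with $|u|\le1$, $\mathcal X=\mathbb R^4$ and any Lipschitz diffusion. Suppose it starts from rest and the optimal thrust is not confined to a line. The optimal control is unique by strict convexity. The primer vector is $\alpha+\beta t$ with $\alpha,\beta$ linearly independent, and the Hamiltonian equals $|\alpha|>0$. Any affine function of $t$ that is parallel to $\alpha+\beta t$ on an interval is a constant multiple of it. Hence Assumption 2 holds and $W=0$, so the constants (8)–(10) are sharp. Table I lists them.

**Table I.** Optimal margins divided by $s$, for $\Delta=0.1$.

| $s_f/s$ | Affine, $c_{\rm aff}$ | Gaussian law, $c_{\rm G}$ | Moments only, $c_{\rm cov}$ |
|---|---|---|---|
| 0.25 | 0.96 | 0.66 | 0.41 |
| 0.5 | 0.64 | 0.22 | 0.02 |
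| 1 | 0 | −0.25 | −0.40 |

### B. Bang-bang input

Take the additive-noise double integrator of [1], remove the drag, and scale all standard deviations by $\varepsilon$. The data are $|u|\le5$, $\mu_i=0$, $\mu_f=(1,0)^\top$, $\Sigma_i=\Sigma_f=0.15I$, $g=(0,0.2)^\top$ and $\Delta=0.1$. Then
$$
T_0=2/\sqrt5,\quad t_\ell=T_0/2,\quad p=(1/\sqrt5,\,-1/5)^\top,\quad b=(0,5)^\top,
$$
with $s^2\approx0.036477$, $s_f^2=0.036$ and $p^\top Wp\approx0.000239$. Since $\operatorname{tr}W<0.02$ and $\|\Gamma\|<1.02$, condition (11) holds. The optimal affine margin is therefore $c_{\rm aff}\approx0.0016$.

Theorem 2(a) and (c) place the optimal margin of Problem 1 between $-0.0479$ and $-0.0476$. Nonlinear feedback can thus finish before $T_0$, whereas bounded-gain affine feedback cannot. With the large velocity-dependent diffusion also considered in [1], condition (11) fails for this $b$, and we claim only the lower bounds.

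## VII. CONCLUSION

Under Assumptions 1 and 2, the first-order time cost of uncertainty is bounded below by a scalar coupling problem along the costate. When $W=0$, that problem gives the cost exactly. Several cases remain open:

- We do not treat active state constraints, singular arcs, or affine gains that diverge as $\varepsilon\to0$.
- When $W\neq0$, we give bounds for Problem 1 rather than its value. Theorems 3 and 4 are then proved sharp only under (4) and (11).
- Our policies match the terminal mean and covariance exactly, but they match the full terminal law only in the limit.

## APPENDIX

### A. Correction cones

**Lemma 1.** *Suppose $\mathcal P_t=\mathbb R_+p$, and let $D\subset\{z:p^\top z<0\}$ be compact. There are $\mathcal U$-valued controls $u^{(0)},\dots,u^{(n)}$, equal to $u^\star$ on $[0,t)$, and affine functions $\lambda_0,\dots,\lambda_n$, nonnegative on $D$, such that*
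$$
h[z]=\sum_j\lambda_j(z)\,(u^{(j)}-u^\star)
$$
*satisfies $Lh[z]=z$ for all $z\in\mathbb R^n$.*

*Proof.* By the bipolar theorem, $\operatorname{cl}\mathcal K_t=\{p^\top z\le0\}$. A convex set contains the interior of its closure, so $\mathcal K_t$ contains the open half-space. Enclose $D$ in a simplex with vertices $z_j$ in that open half-space, and write $z_j=\gamma_jL(u^{(j)}-u^\star)$. Let $\lambda_j$ be $\gamma_j$ times the $j$th barycentric coordinate. ∎

*Proof of Proposition 1.* The maximizing control is an analytic function of the nonzero vector $B_r^\top p_r$. Hence $(x^\star,p_r)$ solves an analytic differential equation and is analytic on $[0,T_0]$.

Let $q\in\mathcal P_t$ with $t<T_0$, and put $q_r=\Phi(T_0,r)^\top q$. On $[t,T_0]$, the vector $B_r^\top q_r$ is a nonnegative multiple of $B_r^\top p_r$. By analyticity the two vectors are parallel on all of $[0,T_0]$, and their ratio is bounded. Thus $p+\gamma q\in\mathcal P_0$ for small $\gamma>0$. So $q$ is a multiple of $p$, and the multiple is nonnegative. ∎

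### B. A deterministic estimate

Extend $u^\star$ beyond $T_0$ by a constant in $\mathcal U$, and extend $x^\star$, $A$ and $G$ accordingly.

**Lemma 2.** *For each $R>0$ there are numbers $\delta_\varepsilon\to0$ with the following property. Let $u:[0,T]\to\mathcal U$ have noise-free trajectory $\bar x$ from $\mu_i$, and suppose*
$$
T\le T_0+R\varepsilon,\qquad\sup_{t\le T}\operatorname{dist}(\bar x_t,\mathcal X)\le R\varepsilon,\qquad|\bar x_T-\mu_f|\le R\varepsilon.
$$
*Then*
$$
|T-T_0|+\int_0^T|u-u^\star|\,dt\le\delta_\varepsilon,\qquad T-T_0\ge p^\top(\bar x_T-\mu_f)-\varepsilon\delta_\varepsilon. \tag{12}
$$

*Proof.* It suffices to consider sequences $(\varepsilon_k,u_k,T_k)$ with $\varepsilon_k\to0$, and we may pass to subsequences.

*Step 1 (convergence of controls).* Extend $u_k$ to $[0,T_0+1]$ by a constant in $\mathcal U$. We may assume that $T_k\to T_\infty\le T_0$ and that $u_k$ converges weak-$*$ to a $\mathcal U$-valued control. Since $f$ is affine in $u$, the trajectories converge uniformly to the trajectory of the limit control. That trajectory stays in $\mathcal X$ until it reaches $\mu_f$ at time $T_\infty$. By Assumption 2, $T_\infty=T_0$ and the limit control is $u^\star$ on $[0,T_0]$.

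The nonnegative functions $p_t^\top B_t(u^\star_t-u_k(t))$ therefore have integrals tending to zero. Along a subsequence they tend to zero almost everywhere. Uniqueness of the maximizer gives $u_k\to u^\star$ almost everywhere, and hence in $L^1$. This proves the first inequality in (12).

*Step 2 (sensitivity).* If the second inequality fails, there are $\kappa>0$ and a sequence such that
$$
\frac{\bar x_k(T_k)-\mu_f}{\varepsilon_k}\to y,\qquad\frac{T_k-T_0}{\varepsilon_k}\le p^\top y-2\kappa.
$$
Let $E(u,\sigma)$ be the end point at time $T_0$ of $\dot x=\sigma f(x,u)$, $x_0=\mu_i$. Set $\sigma_k=T_k/T_0$ and $\tilde u_k(\tau)=u_k(\sigma_k\tau)$. Then $E(\tilde u_k,\sigma_k)=\bar x_k(T_k)$, and $(\tilde u_k,\sigma_k)\to(u^\star,1)$ in $L^1\times\mathbb R$.

Put $\vartheta=\kappa-p^\top y$ and $z^\circ=-y-\vartheta v_0$, so that $p^\top z^\circ=-\kappa$. Apply Lemma 1 with $t=0$ to a closed ball $D$ about $z^\circ$ inside the open half-space. For $z\in D$, use the control and dilation
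$$
\tilde u_k+\varepsilon_k\sum_j\lambda_j(z)\,(u^{(j)}-\tilde u_k),\qquad\sigma_k+\varepsilon_k\vartheta/T_0.
$$
For large $k$ this control is $\mathcal U$-valued. The coefficients of the variational equation at $(\tilde u_k,\sigma_k)$ converge in $L^1$ to those at $(u^\star,1)$. The resulting end point is therefore
$$
\mu_f+\varepsilon_k\big(z-z^\circ+r_k(z)\big),
$$
where $r_k$ is continuous and tends to zero uniformly on $D$.

Brouwer's theorem gives $z\in D$ with $z=z^\circ-r_k(z)$. The corresponding trajectory reaches $\mu_f$ exactly. It is uniformly close to $x^\star$, so it lies in $\mathcal X$. Its duration is $T_k+\varepsilon_k\vartheta\le T_0-\kappa\varepsilon_k$, which contradicts the minimality of $T_0$. ∎

### C. Proof of Theorem 1

*Step 1 (reduction).* Replace $u$ by its projection onto $\mathcal U$ up to $t_f$, and by a fixed point of $\mathcal U$ afterwards. By pathwise uniqueness up to the first time $\int_0^t\mathbf 1\{u_r\notin\mathcal U\}dr$ becomes positive, this does not change $x$ on $[0,t_f]$ on the event $S$. We keep the original event $S$ and work with the modified system on $[0,T_0+1]$.

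Let $\bar x$ be the noise-free trajectory from $\mu_i$ driven by the same random control path, and put $e=(x-\bar x)/\varepsilon$. Then
$$
de_t=\bar A_te_t\,dt+g(x_t,u_t)\,dw_t,\qquad e_0=\xi_0,
$$
where $\bar A_t=\int_0^1\partial_xf(\bar x_t+\lambda\varepsilon e_t,u_t)\,d\lambda$ is bounded. Let $\eta$ solve $d\eta_t=A_t\eta_t\,dt+G_t\,dw_t$ with $\eta_0=\xi_0$, so that $\eta_{T_0}=Y$. The Burkholder–Davis–Gundy and Gronwall inequalities bound the fourth moments of $\sup|e|$ and $\sup|\eta|$, uniformly in $\varepsilon$ and in the policy.

*Step 2 (comparison).* For $\delta\le1$, let
$$
\rho_\delta=\inf\Big\{t:\int_0^t|u-u^\star|\,dr>\delta\Big\}\wedge(T_0+1).
$$
Before $\rho_\delta$ we have $|\bar x-x^\star|\le C\delta$. Hence
$$
|\bar A_t-A_t|+|g(x_t,u_t)-G_t|\le C\big(\delta+\varepsilon|e_t|+|u_t-u^\star_t|\big).
$$
Also $\int_0^{\rho_\delta}|u-u^\star|^2dt\le C\delta$, because $\mathcal U$ is bounded. Applying the same two inequalities to
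$$
d(e-\eta)=\big[\bar A(e-\eta)+(\bar A-A)\eta\big]dt+(g-G)\,dw
$$
gives
$$
\mathbb E\sup_{t\le\rho_\delta}|e_t-\eta_t|^2\le C(\delta+\varepsilon^2). \tag{13}
$$

*Step 3 (conclusion).* Let $\mathcal E$ be the event in the theorem, intersected with $\{\sup|e|\le R',\ |Y|\le R'\}$. The probability of the discarded part is uniformly small for large $R'$. So it suffices to prove $\mathbb P(\mathcal E)\to0$ for fixed $R'$.

On $\mathcal E$ we have $\theta_\varepsilon\le|p|(R+R')$, $\operatorname{dist}(\bar x_t,\mathcal X)\le\varepsilon R'$ for $t\le t_f$, and $\bar x_{t_f}-\mu_f=\varepsilon(\xi_\varepsilon-e_{t_f})$. Lemma 2 therefore applies to each path in $\mathcal E$ and gives
$$
t_f\le\rho_{\delta_\varepsilon},\qquad|t_f-T_0|\le\delta_\varepsilon,\qquad\theta_\varepsilon\ge p^\top(\xi_\varepsilon-e_{t_f})-\delta_\varepsilon.
$$
Combining this with $\theta_\varepsilon<p^\top\xi_\varepsilon-M-\kappa$, we find that on $\mathcal E$
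$$
\kappa-\delta_\varepsilon<p^\top(e_{t_f}-Y)\le|p|\Big(\sup_{t\le\rho_{\delta_\varepsilon}}|e_t-\eta_t|+\sup_{|t-T_0|\le\delta_\varepsilon}|\eta_t-\eta_{T_0}|\Big).
$$
The right-hand side tends to zero in probability, by (13) and the continuity of $\eta$. ∎

### D. Construction of policies

**Lemma 3 (Realization).** *Let $Z=Z(Y_\ell)\in\mathbb R^n$, $\theta=\theta(Y_\ell)\in\mathbb R$ and $a=a(M)\in\mathbb R$ be square integrable, with $\operatorname{Cov}Z\succ0$. Let $b$ be zero or a terminal direction. Put $\bar a=\mathbb E[a\mid Y_\ell]$ and*
$$
\xi^\circ=Z+Y-Y_\ell+b(a-\bar a),\qquad\pi=\mathbb P\big(p^\top(Z-Y_\ell-b\bar a)\ge\theta\ \text{ or }\ a\le0\big).
$$
*For each $\kappa>0$ there is a family such that, for all small $\varepsilon$:*

1. *the risk is at most $\pi+\kappa$;*
2. *$\xi_\varepsilon$ has the same mean and covariance as $\xi^\circ$;*
3. *the laws of $(\xi_\varepsilon,\theta_\varepsilon)$ and $(\xi^\circ,\theta)$ are within $\kappa$ in the 2-Wasserstein distance.*

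*If $\theta$ is constant, then $\theta_\varepsilon=\theta$. If in addition $Z$ and $a$ are affine, the family is affine with bounded gains.*

*Proof. Step 1 (approximation).* Approximate $Z,\theta,a$ in $L^2$ by bounded Lipschitz functions $Z_1,\theta_1,a_2$. Keep $Z$ and $a$ unchanged if they are affine, and keep $\theta$ unchanged if it is constant.

Choose $t_1<T_0$ close to $t_\ell$ with $\mathcal P_{t_1}=\mathbb R_+p$. Choose $t_2\in(t_1,T_0)$ close to $T_0$, and $b_2\in\mathcal K_{t_2}$ close to $b$. Write $b_2=Lh_b$, where $h_b=\gamma(u^b-u^\star)$ vanishes before $t_2$. We evaluate $Z_1,\theta_1$ at $Y_{t_1}$, and $a_2$ at $p^\top Y_{t_2}$.

The function $\bar a_1(y)=\mathbb E[a_2\mid Y_{t_1}=y]$ is Lipschitz, and it is affine if $a_2$ is. By continuity of $Y$ and martingale convergence, the variables $Z_1,\theta_1,a_2,\bar a_1$ can be made arbitrarily close in $L^2$ to $Z,\theta,a,\bar a$.

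The residual
$$
N=Y-Y_{t_1}+b_2(a_2-\bar a_1)
$$
has conditional mean zero given $Y_{t_1}$, and it is close to $\xi^\circ-Z$. Since $\operatorname{Cov}Z\succ0$, we can compose $Z_1$ with an affine map near the identity so that $Z_1+N$ has exactly the mean and covariance of $\xi^\circ$. Define
$$
z(y)=Z_1(y)-y-\theta_1(y)v_{t_1}-b_2\bar a_1(y).
$$
The event defining $\pi$ is given by closed conditions. By the portmanteau theorem, for sufficiently good approximations there are a compact set $D\subset\{p^\top z<0\}$ and a number $R$ with
$$
\mathbb P\big(z(Y_{t_1})\in\operatorname{int}D,\ 0<a_2<R\big)>1-\pi-\kappa. \tag{14}
$$
Let $h[\cdot]$ be the map given by Lemma 1 for $t_1$ and $D$.

*Step 2 (the policy).* In the scaled system (5), write $e_\tau=(x_\tau-x^\star_\tau)/\varepsilon$. Apply $u^\star$ with $\sigma=1$ until $t_1$, and measure $y_1=\Phi(T_0,t_1)e_{t_1}$. On $[t_1,T_0]$, apply
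$$
\sigma=1+\frac{\varepsilon\,\theta_1(y_1)}{T_0-t_1},\qquad u=u^\star+\varepsilon h,\qquad h=h[z(y_1)]+a_2(p^\top y_2)\,h_b, \tag{15}
$$
where
$$
y_2=\Phi(T_0,t_2)e_{t_2}-\int_{t_1}^{t_2}\Phi(T_0,r)\Big(B_r\,h[z(y_1)]_r+\frac{\theta_1(y_1)}{T_0-t_1}f^\star_r\Big)dr.
$$
This policy is causal because $h_b$ vanishes before $t_2$. The dilation is positive for small $\varepsilon$ and is known at time $t_1$. So the time change is legitimate, and $t_f=T_0+\varepsilon\theta_1(y_1)$ is a stopping time.

By Assumption 1, the coefficients of the equation for $e$ are bounded by $C(1+|e|+|h|)$. Thus all moments of $\sup|e|$ and $\sup|h|$ are bounded uniformly in $\varepsilon$. These coefficients differ by at most $C\varepsilon(1+|e|+|h|)^2$ from those of the linear equation
$$
de_\tau=\Big(A_\tau e_\tau+B_\tau h_\tau+\mathbf 1_{\{\tau\ge t_1\}}\frac{\theta_1(y_1)}{T_0-t_1}f^\star_\tau\Big)d\tau+G_\tau\,dw_\tau.
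$$
Apply Gronwall's inequality successively on the three intervals determined by $t_1$ and $t_2$, using that the feedback maps are Lipschitz. It follows that the nonlinear and linear closed loops differ by $O(\varepsilon)$ in $L^2$, uniformly in time.

In the linear closed loop, $y_1=Y_{t_1}$ and $y_2=Y_{t_2}$, and the terminal state is
$$
Y+\theta_1v_{t_1}+z(Y_{t_1})+a_2b_2=Z_1+N.
$$
This gives item 3.

Suppose $z(y_1)\in D$ and $0\le a_2(p^\top y_2)\le R$. For small $\varepsilon$, the control (15) is then a convex combination of $u^\star$, the $u^{(j)}$ and $u^b$, so it lies in $\mathcal U$ at all times. The state remains in $\mathcal X$ with probability tending to one. The event in (14) is given by open conditions, so item 1 follows.

*Step 3 (exact moments).* Let $(m_0,\Lambda_0)$ be the mean and covariance of $Z_1(Y_{t_1})$. For $(m,\Lambda)$ in a small closed ball about this pair, replace $Z_1$ by
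$$
m+\Lambda^{1/2}\Lambda_0^{-1/2}(Z_1-m_0),
$$
keeping the maps $h[\cdot]$ and $h_b$ fixed.

For fixed $\varepsilon$, the terminal state is continuous in probability in $(m,\Lambda)$ and has bounded fourth moments. Its mean and covariance are therefore continuous in $(m,\Lambda)$. By Step 2, they equal $(m,\Lambda+\operatorname{Cov}N)+O(\varepsilon)$, uniformly on the ball. Brouwer's theorem gives $(m,\Lambda)=(m_0,\Lambda_0)+O(\varepsilon)$ for which item 2 holds exactly. This adjustment does not change the limits in Step 2.

Finally, suppose that $\theta$ is constant and $Z,a$ are affine. Then (15) is affine in two state samples. Its gains are bounded, because the factor $\varepsilon$ in (15) cancels the factor $1/\varepsilon$ in $y_1$ and $y_2$. Its noise-free control is bounded as well. ∎

**Lemma 4.** *Let $V=\varphi(M)$ be compatible, with mean zero and variance $s_f^2$. For all $c\in\mathbb R$ and $\kappa>0$, there is a family that satisfies (2), has $\theta_\varepsilon=c+2\kappa$, and has risk at most $\mathbb P(V>M+c)+\kappa$. If $\varphi$ is linear, the family is affine with bounded gains.*

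*Proof.* If $W=0$, set $W_V=0$. Let $\Sigma'=\Sigma_f-W_V\succ0$ and $\bar V=\mathbb E[V\mid Y_\ell]$, which is a function of $p^\top Y_\ell$. Since $p^\top b=-1$, the vector in (4) has $p$-component $V-\bar V$. Hence $p^\top\Sigma'p=\operatorname{Var}\bar V$, and this also holds when $W=0$.

The part of $Y_\ell$ that is independent of $p^\top Y_\ell$ is Gaussian of rank $n-1$. So it has a linear image $\zeta$ with covariance $\Sigma'-\Sigma'pp^\top\Sigma'/(p^\top\Sigma'p)$. Set
$$
Z=\frac{\Sigma'p}{p^\top\Sigma'p}\,\bar V+\zeta. \tag{16}
$$
Then $\mathbb EZ=0$, $\operatorname{Cov}Z=\Sigma'$ and $p^\top Z=\bar V$.

Apply Lemma 3 with $\theta=c+2\kappa$. If $W=0$, take $b=0$ and $a=1$. Otherwise take $b$ from (4) and $a=M+c+\kappa-V$, so that
$$
p^\top(Z-Y_\ell-b\bar a)=c+\kappa<\theta.
$$
In both cases $\xi^\circ$ has mean zero and covariance $\Sigma_f$, and $\pi\le\mathbb P(V>M+c)$. If $\varphi$ is linear, then $Z$ and $a$ are affine. ∎

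### E. Proof of Theorem 2

Define
$$
\varrho(c)=\sup_y\Big[\Psi\Big(\frac{y-c}{s}\Big)-F_\nu(y)\Big]\ge0.
$$
The substitution $y=c+s\Psi^{-1}(\alpha+\Delta)$ shows that $\varrho(c)\le\Delta$ if and only if $c\ge c(\nu,s)$. The function $\varrho$ is continuous and decreases from $1$ to $0$, so $c(\nu,s)$ is finite. Where $\varrho$ is positive, maximizing sequences are bounded, so the decrease is strict. Hence $\varrho(c)<\Delta$ for every $c>c(\nu,s)$.

*(a)* Let $c>\liminf\theta_\varepsilon$. By (6), there is a coupling in which $V$ has distribution function $F_\nu$ and $\mathbb P(V>M+c)\le\Delta$. Thus $\mathbb P(M+c\le y)\le F_\nu(y)+\Delta$ for every $y$. This says $\varrho(c)\le\Delta$, so $c\ge c(\nu,s)$.

*(b), (c)* Part (b) is the case $W=0$ of part (c). Fix $c>c'>c(\nu',s_\ell)$. Let $\varrho'<\Delta$ be the value at $c'$ of the function $\varrho$ formed from $(\nu',s_\ell)$. The variable $\beta=\Psi(p^\top Y_\ell/s_\ell)$ is uniform on $(0,1)$. Set
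$$
V=F_{\nu'}^{-1}\big((\beta-\varrho')\bmod1\big),
$$
which has distribution function $F_{\nu'}$. By the definition of $\varrho'$, we have $\beta-\varrho'\le F_{\nu'}(p^\top Y_\ell+c')$. Therefore $V\le p^\top Y_\ell+c'$ on the event $\{\beta>\varrho'\}$.

If $n\ge2$, use the atomless part of $Y_\ell$ that is independent of $\beta$ to sample from the conditional law of $\nu'$ given $p^\top z=V$. If $n=1$, no sampling is needed. This gives a Borel function $Z(Y_\ell)$ with law $\nu'$ and $p^\top Z=V$.

Apply Lemma 3 with $b=0$, $a=1$ and $\theta=c$. Then $\xi^\circ$ has law $\nu$, and $\pi\le\varrho'<\Delta$. Take sequences $c\downarrow c(\nu',s_\ell)$ and $\kappa\downarrow0$ with $\pi+\kappa\le\Delta$. Letting the index of these sequences grow slowly enough as $\varepsilon\to0$ gives the required family. ∎

### F. Proof of Theorem 3

Put $m_\Delta=-s\mathcal Q(\Delta)$. The variance of $H_k$ is zero for $k\le m_\Delta$. For $k>m_\Delta$,
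$$
\frac{d}{dk}\operatorname{Var}H_k=2\,\mathbb EH_k\,\big(1-\mathbb P(m_\Delta<M<k)\big)\ge2\Delta\,\mathbb EH_k>0.
$$
So the variance increases strictly to infinity. The root $k$ of $\operatorname{Var}H_k=s_f^2$ is therefore unique, and it is continuous in $\Delta$.

*Lower bound.* Suppose $\theta_\varepsilon\le c$ along a sequence of feasible policies. The second moments of $\xi_\varepsilon$ are bounded. Hence there is a limit $(M,V)$ that satisfies (6), $\mathbb EV=0$ and $\mathbb EV^2\le s_f^2$. For every $k'$,
$$
(k'+c)^2+s_f^2\ \ge\ \mathbb E(k'+c-V)^2\ \ge\ \mathbb E\big[[k'-M]_+^2\,;\,V\le M+c\big]\ \ge\ \mathbb EH_{k'}^2.
$$
The last inequality holds because $[k'-M]_+^2$ is nonincreasing in $M$. Among events of probability at least $1-\Delta$, its integral is smallest on $\{M>m_\Delta\}$.

For $k'\ge k$ we have $\mathbb EH_{k'}^2\ge s_f^2+(\mathbb EH_k)^2$. So $|k'+c|\ge\mathbb EH_k>0$ for all $k'\ge k$. This forces $k+c>0$, and hence $c\ge\mathbb EH_k-k$.

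*Upper bound.* The variable $V=\mathbb EH_k-H_k$ has mean zero and variance $s_f^2$. On $\{M>m_\Delta\}$ it satisfies $V\le M+c_{\rm cov}$. It depends continuously on $\Delta$ in $L^2$, so it remains compatible when $\Delta$ is replaced by a nearby $\Delta'<\Delta$. Lemma 4 with $\kappa<\Delta-\Delta'$ gives
$$
\limsup_{\varepsilon\to0}\frac{T_\varepsilon-T_0}{\varepsilon}\le c_{\rm cov}(\Delta')+2\kappa.
$$
Let $\kappa\downarrow0$ and then $\Delta'\uparrow\Delta$. ∎

### G. Proofs of Theorem 4 and Corollary 1

*Theorem 4(a).* Suppose $\theta_\varepsilon\le c$ along a sequence, and put $e=(x-\bar x)/\varepsilon$. Because the gains are bounded, the coefficients of the equation for $e$ are at most $C(1+\sup_{r\le t}|e_r|)$. So all moments of $\sup|e|$ are bounded. Let $e^\circ$ solve
$$
de^\circ_t=\Big(\partial_xf(\bar x_t,\bar u_t)\,e^\circ_t+f_1(\bar x_t)\int_{[0,t]}K_t(dr)\,e^\circ_r\Big)dt+g(\bar x_t,\bar u_t)\,dw_t,\qquad e^\circ_0=\xi_0.
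$$
Taylor's formula and Gronwall's inequality give $\mathbb E\sup|e-e^\circ|^2\le C\varepsilon^2$.

The pair $(M,e^\circ_{t_f})$ is Gaussian, and $\xi_\varepsilon-e_{t_f}$ is deterministic. By (2), it follows that $\xi_\varepsilon\Rightarrow\mathcal N(0,\Sigma_f)$. Moreover, every limit $(M,V)$ is centered and jointly Gaussian, with standard deviations $s$ and $s_f$. The standard deviation of $V-M$ is then at least $|s-s_f|$. Since $\Delta<1/2$, inequality (6) gives $c\ge|s-s_f|\,\mathcal Q(\Delta)$.

*Theorem 4(b).* Take $V=(s_f/s)M$. Then $W_V=\Gamma W\Gamma^\top$, so $V$ is compatible. For $c'\in(c_{\rm aff},c)$ we have $\mathbb P(V>M+c')<\Delta$. Choose $\kappa$ so small that $c-2\kappa\ge c'$ and this probability is at most $\Delta-\kappa$. Apply Lemma 4 with $c-2\kappa$ in place of $c$. The limit law is Gaussian by the proof of (a). ∎

*Corollary 1.* Both (8) and (10) are symmetric in $(s,s_f)$, so assume $s\ge s_f$. For $0<\alpha<1-\Delta$,
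$$
s_f\Psi^{-1}(\alpha)-s\Psi^{-1}(\alpha+\Delta)<-(s-s_f)\Psi^{-1}(\alpha+\Delta)\le(s-s_f)\,\mathcal Q(\Delta).
$$
The left-hand side tends to $-\infty$ at both ends of the interval. Its maximum is therefore attained, and $c_{\rm G}<c_{\rm aff}$. Choosing $\alpha=\Delta$ gives $c_{\rm G}\ge s\mathcal Q(2\Delta)-s_f\mathcal Q(\Delta)$, which is the other inequality. ∎

### H. Proof of Theorem 5

Suppose $W=0$, and define $Z$ by (16) with $V=(s_f/s)M$. Then $Z\sim\mathcal N(0,\Sigma_f)$. Apply Lemma 3 with $b=0$, $a=1$ and
$$
\theta=(s_f/s-1)M+\kappa.
$$
Here $\pi=0$, $\mathbb E\theta=\kappa$ and $\operatorname{Var}\theta=(s-s_f)^2$. Letting $\kappa\to0$ slowly enough as $\varepsilon\to0$ gives the first assertion.

For the converse, take any limit in law $(M,V,\theta)$ of $(M,p^\top\xi_\varepsilon,\theta_\varepsilon)$. Since the risk vanishes, Theorem 1 gives $\theta\ge V-M$ almost surely. The $L^2$ bound implies that $\mathbb E\theta_\varepsilon\to\mathbb E\theta$ along the subsequence, and $\mathbb E\theta\ge\mathbb E(V-M)=0$.

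If $\mathbb E\theta_\varepsilon\to0$, then $\theta=V-M$ almost surely. Along the subsequence, Fatou's lemma and the Cauchy–Schwarz inequality give
$$
\liminf\operatorname{Var}\theta_\varepsilon\ge\operatorname{Var}(V-M)\ge(s-s_f)^2.
$$
∎

## REFERENCES

[1] J. Pilipovsky, "Free final time adaptive mesh covariance steering via sequential convex programming," arXiv:2603.14868, 2026.

[2] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, Part I," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[3] K. Okamoto, M. Goldshtein, and P. Tsiotras, "Optimal covariance control for stochastic systems under chance constraints," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[4] J. Ridderhof, K. Okamoto, and P. Tsiotras, "Nonlinear uncertainty control with iterative covariance steering," in *Proc. IEEE Conf. Decision and Control*, 2019.

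[5] A. Selim, F. Liu, S. Ganguly, and P. Tsiotras, "Continuous-time covariance steering with common free-final time: Finite-horizon solutions and infinite-horizon limits," arXiv:2608.10267, 2026.

[6] N. Kumagai and K. Oguri, "On the optimality of Markovian policies for chance-constrained covariance steering," arXiv:2608.22589, 2026.

[7] T. Dokania and Y. K. Nakka, "Exact and approximate convex reformulation of linear stochastic optimal control with chance constraints," arXiv:2603.19454, 2026.

[8] W. H. Fleming, "Stochastic control for small noise intensities," *SIAM J. Control*, vol. 9, 1971.

[9] M. N. G. Mohamed, S. Chakravorty, R. Goyal, and R. Wang, "On the feedback law in stochastic optimal nonlinear control," arXiv:2004.01041, 2020.

[10] F. H. Clarke and P. D. Loewen, "The value function in optimal control: Sensitivity, controllability, and time-optimality," *SIAM J. Control Optim.*, vol. 24, 1986.

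[11] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[12] G. D. Makarov, "Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed," *Theory Probab. Appl.*, vol. 26, 1981.

[13] L. Rüschendorf, "Random variables with maximum sums," *Adv. Appl. Probab.*, vol. 14, 1982.

[14] L. Yu, "Asymptotics for Strassen's optimal transport problem," arXiv:1912.02051, 2019.

[15] M. Duprez, M. Morancey, and F. Rossi, "Minimal time for the continuity equation controlled by a localized perturbation of the velocity vector field," *J. Differential Equations*, vol. 269, 2020.
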